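# Forecasting with many predictors and strong factors: posterior means under suitably scaled sub-exponential priors attain the principal components rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies Bayesian regression forecasts based on $n$ predictors observed over $T$ periods, under an approximate factor model with strong factors. The principal components rate $\min\{\sqrt n,\sqrt T\}$ is known to be attainable with a Gaussian prior. We show that, with a suitable prior variance, the posterior mean attains it under every prior with independent, centered and uniformly sub-exponential standardized coefficients, including the double-exponential prior. We assume bounded loadings and a linear process with geometrically decaying coefficients and sixteen moments, but do not restrict the relative size of $n$ and $T$. If, in addition, $n\ge T^\alpha$ for some $\alpha>3/4$, the forecast agrees to first order with the ridge forecast.

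JEL Classification: C11, C13, C38, C53

Keywords: Bayesian shrinkage, double-exponential prior, ridge regression, principal components, large cross-sections

## 1 Introduction

A forecaster with a large panel of time series can summarize it by a few principal components (Stock and Watson, 2002), or regress on all the series and shrink the coefficients through a prior. De Mol, Giannone and Reichlin (2006), henceforth DGR, proved that the second route is consistent under an approximate factor structure when the prior is Gaussian. For a prior covariance $\Phi_0$, their Proposition bounds the distance from the efficient forecast by

$$O_p\Big(\frac1{nT\|\Phi_0\|}\Big)+O_p\Big(\frac1{\sqrt n}\Big)+O_p\big(n\sqrt T\|\Phi_0\|\big).\tag{1}$$

The best rate that follows is $\min\{\sqrt n,T^{1/4}\}$. Principal components achieve $\min\{\sqrt n,\sqrt T\}$ (Bai and Ng, 2006).

For the Gaussian prior, whose posterior mean is the ridge estimator, this gap has been closed. After the analysis of regularized forecasts by Carrasco and Rossi (2016), De Mol et al. (2024) and Boot and Keijsers (2025) obtained the principal components rate under further assumptions. Both also treat weaker factors. He (2024) proves an optimality property of ridge regression when the idiosyncratic components have dense predictive content.

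These arguments use the closed form of the estimator. The double-exponential prior, the second one considered by DGR, has no such form, and to our knowledge the principal components rate has not been established for it.

We show that the rate does not depend on Gaussianity. For linear processes, the third term of (1) can be deleted and the prior can have any shape with exponential tails, provided its variance lies in an explicit range. When $n$ is not too small relative to $T$, the shape of the prior does not even affect the leading term of the error. Our assumption on the dynamics is stronger than that of DGR, and an example shows that their assumptions alone do not allow the third term to be deleted. All results concern the posterior mean. We make no claim about the posterior mode, which for the double-exponential prior is the Lasso.

The proof compares the posterior with a product of exponentially tilted priors. This is the mean-field idea used in Bayesian regression by Mukherjee and Sen (2022) and Lee et al. (2025). The latter obtain limit theorems for compactly supported priors and an interaction matrix of bounded norm, whereas here that matrix has diverging eigenvalues. We also borrow conditioning on all coordinates but one from spin glass theory (Talagrand, 2011). Serial dependence is handled by combining the stability idea of Bousquet and Elisseeff (2002) with the perturbation of a single innovation, as in Wu (2005).

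Section 2 defines the forecasts, Section 3 states the results and Section 4 lists open questions. The proofs are in the Appendices.

## 2 Bayesian solutions to the "curse of dimensionality" problem

Let $X_t$ be the vector of $n$ regressors, lags included, and $y_{t+h}$ the target. The estimation sample consists of the $T$ pairs $(X_t,y_{t+h})$ with $t\in\mathcal I=\{1-h,\dots,T-h\}$, stacked in $X$ and $y$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

Given a prior $\pi$ and a constant $\sigma_u^2>0$, the posterior and its mean are

$$P(d\beta)\propto\exp\Big(-\frac{\|y-X\beta\|^2}{2\sigma_u^2}\Big)\pi(d\beta),\qquad\hat\beta=\mathrm E_P\beta .$$

The forecast is $X_T'\hat\beta$. The Gaussian likelihood serves only to define it, and $\sigma_u^2$ need not be the true error variance.

We consider priors under which $\beta=S\theta$, where $SS'=\Phi_0$ and the $\theta_i$ are independent with mean zero and variance one. If $\theta$ is Gaussian, the posterior mean is

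$$\hat\beta^{ridge}=(X'X+\sigma_u^2\Phi_0^{-1})^{-1}X'y .$$

If $S$ is a multiple of the identity and the $\theta_i$ are double-exponential, we obtain the Bayesian Lasso (Park and Casella, 2008) with fixed hyperparameters. An atom at zero gives a spike-and-slab prior of the kind used by Giannone et al. (2021). In these two cases the forecast is a nonlinear function of $y$.

## 3 Theory

The model is that of DGR:

$$X_t=\Lambda F_t+\xi_t,\qquad y_{t+h}=\gamma F_t+u_{t+h}.$$

Here $\mathrm EF_tF_t'=I_r$, $\mathrm E\xi_t\xi_t'=\Psi$ and $\|\gamma\|\le K$. For each $t$, the variables $F_t$, $\xi_t$ and $u_{t+h}$ are mutually orthogonal. When $u_{T+h}$ is unforecastable, the efficient forecast is $\gamma F_T$. The constants $r,h,\sigma_u,K$ and $\rho\in(0,1)$ are fixed, and everything else may vary with $n$ and $T$.

The cross-sectional conditions are also those of DGR.

**CR1)** The eigenvalues of $\Lambda'\Lambda/n$ lie in $[1/K,K]$.

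**CR2)** The eigenvalues of $\Psi$ lie in $[1/K,K]$.

Their Assumption A1 requires sample covariances to have mean squared errors that are uniformly $O(1/T)$. We replace it by the following.

**Assumption A2.** We have $(F_t',\xi_t',u_{t+h})'=\sum_{k\in\mathbb Z}G_k\varepsilon_{t-k}$ with $\|G_k\|\le K\rho^{|k|}$. The vector $\varepsilon_t$ has $N\le Kn$ entries. They are independent over $i$ and $t$, with mean zero, variance one and $\mathrm E\varepsilon_{it}^{16}\le K$.

The idiosyncratic components may thus be correlated both serially and across series. Forecast errors may be correlated with later regressors, as happens when the target belongs to the panel. Boot and Keijsers (2025) exclude this last case, although they need fewer moments.

**Assumption A3.** For all $i$, $\mathrm E\exp(|\theta_i|/K)\le2$. Moreover $\lambda_{min}(\Phi_0)\ge\|\Phi_0\|/K$, and the rows of $S'\Lambda$ have norm at most $K\|\Phi_0\|^{1/2}$.

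For diagonal $S$ the last condition amounts to bounded loadings. The tail condition covers all log-concave laws, any fixed bounded law, and Gaussian or double-exponential spike-and-slab laws with a fixed inclusion probability. The $\theta_i$ need not be symmetric or identically distributed, and need not have a density.

**Proposition 1** *Under CR1, CR2, A2 and A3 there is a constant $c_0$, depending only on $K$ and $\sigma_u$, with the following property. If $nT\|\Phi_0\|\to\infty$ and*

$$\frac{c_0}{n^2}\le\|\Phi_0\|=O\Big(\frac1{n\sqrt T}+\frac1{n^2}\Big),\tag{2}$$

*then*

$$X_T'\hat\beta=\gamma F_T+O_p\Big(\frac1{nT\|\Phi_0\|}\Big)+O_p\Big(\frac1{\sqrt n}\Big)\quad\text{as }n,T\to\infty .$$

*For the Gaussian prior, the lower bound in (2) and the condition on the rows of $S'\Lambda$ can be dropped.*

In particular, take $\|\Phi_0\|=c_1/(n\sqrt T)+c_2/n^2$ with fixed $c_1>0$ and $c_2\ge c_0$. Then, along any path on which $n,T\to\infty$,

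$$\min\{\sqrt n,\sqrt T\}\,\big(X_T'\hat\beta-\gamma F_T\big)=O_p(1).\tag{3}$$

No forecast has a uniformly better rate, for two standard reasons. Consider i.i.d. Gaussian data with one factor, unit loadings and $\Psi=I$. First, $F_T$ is conditionally normal given the data, with variance $1/(n+1)$. Second, $\gamma=1$ and $\gamma=1+T^{-1/2}$ cannot be distinguished consistently, even if the factor is observed.

Some lower bound on the variance is needed for general priors. If the $\theta_i$ are uniformly bounded, the forecast is $O_p(n\|\Phi_0\|^{1/2})$, so it tends to zero when $n^2\|\Phi_0\|\to0$.

The next result compares the forecasts with each other.

**Proposition 2** *Under the assumptions of Proposition 1, suppose also that $n^2\|\Phi_0\|\to\infty$ and that $n\ge T^\alpha$ for some $\alpha>3/4$. Let $\hat\beta^{ridge}$ be computed with the same $\Phi_0$ and $\sigma_u^2$. Then*

$$X_T'\hat\beta-X_T'\hat\beta^{ridge}=o_p\Big(\frac1{nT\|\Phi_0\|}+\frac1{\sqrt n}\Big)\quad\text{as }n,T\to\infty .$$

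With the variance used in (3) and $n\ge T^\alpha$, any limit distribution of the normalized ridge error is therefore shared by all the priors in A3.

The intuition is that reproducing the factors requires each coefficient to move by an amount of order $1/n$. When this is small relative to the prior standard deviation, the response of the coefficient is governed by the prior variance alone.

The rate (3) belongs to the posterior mean and not to individual draws. In the setting just described, Appendix B shows that the posterior covariance of $\beta$ has trace of order $T^{-1/2}$. Bounding the error of the mean by the root mean squared error of a draw could therefore give only the rate $T^{1/4}$.

Finally, A2 cannot be replaced by A1.

**Proposition 3** *There is a sequence of covariance stationary models with $n=T$, satisfying CR1, CR2 and (in the estimation sample) A1, with the following property. If $\sigma_u=1$, $\Phi_0=\sigma^2I$ and $T^{1/4}\ll nT\sigma^2\ll T^{1/2}$, then*

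$$X_T'\hat\beta^{ridge}-\gamma F_T=(1+o_p(1))\,n\sqrt T\sigma^2 .$$

## 4 Conclusions and open questions

With strong factors, bounded loadings and the dynamics in A2, one rule for the prior variance gives the principal components rate for all the priors in A3. If $n\ge T^\alpha$ with $\alpha>3/4$, the resulting posterior mean forecasts also agree to first order.

Several cases remain open. Our proof uses exponential tilts, so it does not cover Student or horseshoe priors. We have not treated vanishing inclusion probabilities, estimated hyperparameters or weak factors. We also do not know whether Proposition 2 holds when $\sqrt T\ll n\le T^{3/4}$.

## 5 Appendix A: proof of Proposition 1

Divide $y$ and $\beta$ by $\sigma_u$ and, as in DGR, replace $X_t$ by $S'X_t/\|\Phi_0\|^{1/2}$. The assumptions still hold with a larger $K$. We may thus suppose that $\sigma_u=1$, that $\beta=\sigma\theta$, and that the rows of $\Lambda$ have norm at most $K$.

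For the Gaussian prior the last property can always be arranged by a rotation, which leaves the prior unchanged. It suffices to map the column space of $\Lambda$ onto the span of $r$ orthonormal vectors with entries $O(n^{-1/2})$.

Fix $\alpha\in(3/4,5/6]$ and denote

$$v=T\sigma^2,\qquad\kappa=nv,\qquad\delta=\frac1\kappa+\frac1{\sqrt n},\qquad D=\max\{T/n,\,T^{1-\alpha}\}.$$

We must show that the forecast error is $O_p(\delta)$. Tightness can be checked along subsequences, so by (2) it is enough to consider three cases:

- (a) $v$ is bounded away from zero. Then $n=O(\sqrt T)$, $D=T/n$ and $\kappa=O(D)$.
- (b) $v\to0$ and $n<T^\alpha$. Then $D=T/n$ and $\kappa=O(\sqrt T)$.
- (c) $n\ge T^\alpha$. Then $v\to0$, $\kappa=O(\sqrt T)$, $D=o(n^{1/3})$ and $D\sqrt{\kappa/T}\to0$.

In all cases $T^{-1/2}+(\kappa+D)/T=O(\delta)$.

Statements below hold for large $n,T$. The constants $C,c$, and those implied by $\lesssim$, do not depend on $n$, $T$, the indices or the sample. They may depend on the number $M$ introduced below, but $c_0$ will not.

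We use the inequalities of Whittle (1960). If $\varepsilon$ has independent centered entries with $L^{2p}$ norms at most $\mu$, where $p\ge2$, then

$$\|w'\varepsilon\|_{L^{2p}}\le C_p\mu\|w\|,\qquad\|\varepsilon'B\varepsilon-\mathrm E\varepsilon'B\varepsilon\|_{L^p}\le C_p\mu^2\|B\|_F.\tag{4}$$

### Regular samples

Write the sample as $X=F\Lambda'+\xi$ and $y=F\gamma'+u$. Let $\xi^i$ be the $i$th column of $\xi$, and put

$$\zeta_i=\frac{\|F'\xi^i\|+|u'\xi^i|}{\sqrt T}+\frac{\|\xi^i\|^2}T .$$

Call the sample *regular* if

$$\|F'F-TI\|+\|F'u\|\le M\sqrt T,\qquad\sum_i\zeta_i^8\le Mn,\qquad\|\xi\|^2\le M(n+T),$$

and, in cases (a) and (b), $\lambda_{min}(\xi'\xi/T)\ge1/(2K)$. By *sample $j$* we mean the sample obtained on setting $\varepsilon_j=0$.

**Lemma 1** *If $M$ is large, then with probability arbitrarily close to one the actual sample and all the samples $j\in\mathbb Z$ are regular.*

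*Proof.* Each entry of $F'F$, $F'u$, $F'\xi^i$, $u'\xi^i$ and $\|\xi^i\|^2$ is an inner product of two $T$-vectors. By A2, these vectors are images of the innovations under linear maps of bounded norm. The entry is therefore a quadratic form with Frobenius norm $O(\sqrt T)$, and by (4) it lies within $O(\sqrt T)$ of its mean in $L^8$.

Setting $\varepsilon_j=0$ changes the entry by $O(\sum_{t\in\mathcal I}\rho^{|t-j|})$ in $L^8$. The eighth powers of these bounds sum to $O(T)$, so the largest change is $O(T^{1/8})$ in $L^8$. Markov's inequality gives the first two conditions.

Write $\xi=\sum_kE_kC_k'$, where $E_k$ has rows $\varepsilon_{t-k}'$ and $C_k$ is the relevant block of $G_k$. A $T\times N$ matrix with independent centered entries and bounded fourth moments has expected norm $O(\sqrt T+\sqrt N)$ (Latała, 2005). Setting a row to zero does not increase the norm. This gives the third condition.

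For the last condition, write

$$\xi'\xi/T-\Psi=\sum_{k,l}C_k\big(E_k'E_l/T-1_{k=l}I\big)C_l' .$$

For given $k,l$, the matrices $Y_t=\varepsilon_{t-k}\varepsilon_{t-l}'-1_{k=l}I$ split into two families, each independent and centered. For such a family, Tropp (2016) gives

$$\mathrm E\Big\|\sum Y_t\Big\|\lesssim(\varsigma\log2N)^{1/2}+\big(\mathrm E\max_t\|Y_t\|^2\big)^{1/2}\log2N,$$

where $\varsigma=\max\{\|\sum\mathrm EY_tY_t'\|,\|\sum\mathrm EY_t'Y_t\|\}$. Here $\varsigma\lesssim nT$ and $\mathrm E\max_t\|Y_t\|^2\lesssim n^2T^{1/4}$. Since $n\le T^{5/6}$, we get $\mathrm E\|\xi'\xi/T-\Psi\|\to0$.

Finally, setting $\varepsilon_j=0$ changes $\xi$ by at most $K\|\varepsilon_j\|\sum_{t\in\mathcal I}\rho^{|t-j|}$ in norm. The supremum over $j$ is $O_p(\sqrt n\,T^{1/16})=o_p(\sqrt T)$. Q.E.D.

### The posterior for a regular sample

We begin with a bound on the lower tail of a quadratic form.

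**Lemma 2** *Let $b$ have independent coordinates with variances $v_i\in[v/2,2v]$ and fourth central moments at most $Cv^2$. For every positive semidefinite $B$,*

$$\log\mathrm Ee^{-b'Bb}\le-\sum_iv_iB_{ii}+C'v\|B\|(1+v\operatorname{tr}B).$$

*Proof.* Let $\varphi_i$ be the characteristic function of $b_i$. Symmetrization gives $|\varphi_i(s)|^2\le\min\{1,\,1-v_is^2+Cv^2s^4\}$. Hence

$$|\varphi_i(s)|\le e^{-k_i(s)^2},\qquad k_i(s)=\sqrt{v_i/2}\,|s|\,(1-Cvs^2)_+,\tag{5}$$

and $k_i$ is Lipschitz with constant $C\sqrt v$.

Let $\eta\sim\mathcal N(0,2B)$ and $J=(\sum_ik_i(\eta_i)^2)^{1/2}$. Then $\mathrm Ee^{-b'Bb}=\mathrm E\prod_i\varphi_i(\eta_i)\le\mathrm Ee^{-J^2}$. The variable $J$ is an $l$-Lipschitz function of a standard normal vector, with $l^2\lesssim v\|B\|$.

Put $\mu=\mathrm EJ$. Gaussian concentration gives $\operatorname{Var}J\le l^2$ and $\mathrm Ee^{s(J-\mu)}\le e^{s^2l^2/2}$. Since $J^2\ge2\mu J-\mu^2$,

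$$\log\mathrm Ee^{-J^2}\le-\mu^2+2l^2\mu^2\le-\mathrm EJ^2+l^2+2l^2\mathrm EJ^2 .$$

It remains to note that $0\le\sum_iv_iB_{ii}-\mathrm EJ^2\lesssim v^2\sum_iB_{ii}^2\le v^2\|B\|\operatorname{tr}B$. Q.E.D.

Now fix a regular sample. Put $b=\sqrt T\beta=\sqrt v\,\theta$ and $M_F=I-F(F'F)^{-1}F'$, and define

$$L=\frac{X'F(F'F)^{-1/2}}{\sqrt T},\quad g=(F'F)^{-1/2}F'y,\quad z=\frac{\xi'M_Fu}{\sqrt T},\quad A=\frac{\xi'M_F\xi}T,\quad a=g-L'b .$$

Then

$$\|y-X\beta\|^2=\|a\|^2-2z'b+b'Ab+\text{constant},\tag{6}$$

$$\gamma'-\Lambda'\beta=(F'F)^{-1/2}a-(F'F)^{-1}F'u+(F'F)^{-1}F'\xi\beta .\tag{7}$$

The $i$th row $L_i'$ of $L$ differs from that of $\Lambda(F'F/T)^{1/2}$ by $O(\zeta_i/\sqrt T)$. Regularity therefore implies that the eigenvalues of $L'L/n$ lie in $[1/(2K),2K]$, that $\|g\|\le2K\sqrt T$, and that

$$\max_i\|L_i\|\le2K+\frac{Cn^{1/8}}{\sqrt T},\qquad\sum_i\big(z_i^8+\|L_i\|^8+A_{ii}^8\big)\lesssim n,\qquad\|A\|\lesssim1+\frac nT.\tag{8}$$

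In cases (a) and (b) we have $A\succeq\tau I$ with $\tau=1/(4K)$, because $\|\xi'\xi/T-A\|\lesssim n/T$. In cases (b) and (c), (8) gives

$$v\max_i\|L_i\|^2\to0,\qquad v\|A\|\lesssim1,\qquad nv^2+v^2\|A\|\operatorname{tr}A\lesssim D.\tag{9}$$

Let $\psi_i(s)=\log\mathrm Ee^{s\theta_i}$. By A3 there is $s_0>0$, depending only on $K$, such that for $|s|\le s_0$ we have $\psi_i''(s)\in[1/2,2]$ and $|\psi_i'''(s)|\le C$. We can also require that $\mathrm Ee^{s_0|\theta_i|}\le C$ under the prior tilted by $e^{s\theta_i}$.

Set $\tilde z=0$ in case (a), and $\tilde z_i=z_i1\{\sqrt v|z_i|\le s_0/2\}$ otherwise. The remainder $\check z=z-\tilde z$ satisfies $\|\check z\|^2\lesssim D$. Indeed, in case (a), $\|z\|^2\lesssim n\lesssim D$. In case (b), $\|\check z\|^2\lesssim v^2\sum z_i^6\lesssim D$. In case (c), $\sqrt v\max_i|z_i|\lesssim T^{1/4}n^{-3/8}\to0$, so $\check z=0$.

**Lemma 3** *Suppose that $c_0$ is large or that the prior is Gaussian. There is $a_0\in\mathbb R^r$ such that, with $q=\tilde z+La_0$, the mean $\bar b$ of the product measure $Q(db)\propto e^{q'b}\pi(db)$ satisfies*

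$$a_0=g-L'\bar b,\qquad\|a_0\|\lesssim\sqrt T/\kappa,\qquad\|\bar b\|\lesssim\sqrt{T/n}.$$

*Under $Q$, the coordinates of $x=b-\bar b$ have variances $v_i\in[v/2,2v]$, and $\mathrm E_Qe^{s_0|x_i|/\sqrt v}\le C$.*

*Proof.* Minimize

$$\Gamma(w)=\sum_i\psi_i\big(\sqrt v(\tilde z_i+L_i'w)\big)-g'w+\tfrac12\|w\|^2$$

over the ball $\sqrt v\max_i\|L_i\|\,\|w\|\le s_0/2$. The Hessian is at least $\kappa/(4K)$ there, and $\|\nabla\Gamma(0)\|\le\|g\|+2v\|L\|\|\tilde z\|$. The minimizer thus satisfies $\|a_0\|\le16K^2\sqrt T/\kappa+C$, where the term $C$ is absent in case (a).

Now $\sqrt{vT}/\kappa=1/(n\sigma)\le c_0^{-1/2}$ and $n^{1/8}T^{-1/2}/(n\sigma)=n^{-3/8}\kappa^{-1/2}\to0$. By (8) and (9),

$$\sqrt v\max_i\|L_i\|\,\|a_0\|\le32K^3c_0^{-1/2}+o(1).$$

For large $c_0$ the minimizer is therefore interior, and $\nabla\Gamma(a_0)=0$ reads $a_0=g-L'\bar b$. Also $\|\bar b\|\le2v\|q\|\lesssim\sqrt{T/n}$. The last assertions hold because $\sqrt v|q_i|\le s_0$.

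For the Gaussian prior a tilt is only a translation, and we minimize over all of $\mathbb R^r$. Q.E.D.

Since $a-a_0=-L'x$, equation (6) yields

$$\frac{dP}{dQ}=\frac1Z\exp\Big(-\tfrac12\|L'x\|^2+\check z'x-\tfrac12b'Ab\Big)\tag{10}$$

for a normalizing constant $Z$.

We measure functions of $\beta$ by the norm

$$\|f\|_*=\inf\{s>0:\mathrm E_Pe^{D|f|/s}\le e^D\},$$

where $|f|$ is the Euclidean length if $f$ is a vector. Markov's inequality gives $P(|f|>t\|f\|_*)\le e^{-(t-1)D}$, and hence $\|f\|_{L^p(P)}\le C_p\|f\|_*$.

Jensen's inequality gives two ways of bounding this norm, for any $D'\ge D$. If $\mathrm E_Pe^{D'|f|/s}\le e^{CD'}$, then $\|f\|_*\lesssim s$. If $\mathrm E_Pe^{c|f|^2}\le e^{CD'}$, then $\|f\|_*\lesssim\sqrt{D'}$.

**Lemma 4** *For a regular sample and every unit vector $w$,*

$$\text{(i) }\|w'b\|_*\lesssim\sqrt{T/n},\qquad\text{(ii) }\|a-a_0\|_*\lesssim\sqrt D,\qquad\text{(iii) }\|b\|_*\lesssim\sqrt{\kappa+D}.$$

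*In case (c), moreover, $\|x\|_*\lesssim\sqrt\kappa$, and every $f\ge0$ satisfies*

$$\mathrm E_Pf\le e^{CD}(\mathrm E_Qf^2)^{1/2}.\tag{11}$$

*Proof.* Put $m=\frac12\sum_iv_iA_{ii}\lesssim\kappa$, and note that $\bar b'A\bar b\lesssim D$. We first show that

$$Z\ge e^{-m-CD}.\tag{12}$$

Jensen's inequality gives $\log Z\ge-m-C\kappa-CD$. This suffices in case (a) and whenever $\kappa\le D$.

Otherwise (9) holds and $\kappa>D$. Let $\chi$ be the characteristic function of $L'x/\sqrt\kappa$ under $Q$. Then

$$Z_0:=\mathrm E_Qe^{-\|L'x\|^2/(2\sqrt D)}=\Big(\frac{\sqrt D}{2\pi\kappa}\Big)^{r/2}\int_{\mathbb R^r}\chi(t)\,e^{-\sqrt D\|t\|^2/(2\kappa)}\,dt .$$

On the ball $\|t\|\le\sqrt\kappa$, (5) and (9) give $|\chi(t)|\le e^{-c\|t\|^2}$. For fixed $t$, Lyapunov's theorem gives $\chi(t)-e^{-t'Vt/2}\to0$, where $V=\sum_iv_iL_iL_i'/\kappa$ has eigenvalues in $[1/(4K),4K]$. By dominated convergence, the integral over this ball is bounded below by a positive constant.

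The complement of the ball contributes at most $Ce^{-c\sqrt D}$ to $Z_0$ in absolute value. Hence $Z_0\ge c\kappa^{-r/2}$, and

$$Q(\|L'x\|^2\le D)\ge Z_0-e^{-\sqrt D/2}\ge2T^{-r}.$$

Next let $Y=(\check z-A\bar b)'x-\frac12x'Ax+m$. By (4) and (9), for every $p\ge2$,

$$\|Y\|_{L^p(Q)}\le C_p\big(\sqrt v\,\|\check z-A\bar b\|+v\|A\|_F\big)\le C_p'\sqrt D .$$

Taking $p$ large gives $Q(|Y|>D)\le T^{-r}$. The exponent in (10) equals $-\frac12\|L'x\|^2+Y-m-\frac12\bar b'A\bar b$. It is thus at least $-m-CD$ on a set of $Q$-probability at least $T^{-r}$. Since $\log T\lesssim D$, this proves (12).

It follows that for $f\ge0$

$$\mathrm E_P\big[fe^{\|a-a_0\|^2/2}\big]\le e^{m+CD}\,\mathrm E_Q\big[fe^{\check z'x-b'Ab/2}\big].\tag{13}$$

*Case (c).* Here $\check z=0$. By the Cauchy–Schwarz inequality, Lemma 2 and (9), the right side of (13) is at most $e^{CD}(\mathrm E_Qf^2)^{1/2}$. This gives (11) and, with $f=1$, (ii).

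For (i), take $f=\exp(\pm D\sqrt{n/T}\,w'x)$. Then $\mathrm E_Qf^2\le C$, because $D\sqrt{nv/T}\to0$. Also $|w'\bar b|\lesssim\sqrt{T/n}$.

Finally, with $\vartheta=x/\sqrt v$,

$$\|\vartheta\|\le\sqrt n+\sum_i\min\{\vartheta_i^2/\sqrt n,\,|\vartheta_i|\}.$$

For small $c$ this gives $\mathrm E_Qe^{2c\|\vartheta\|}\le e^{2c\sqrt n}(1+C/\sqrt n)^n\le e^{C\sqrt n}$. As $D\le\sqrt n$, (11) yields $\|x\|_*\lesssim\sqrt\kappa$, and (iii) follows.

*Cases (a) and (b).* Take $f=e^{\tau\|b\|^2/4}$ in (13). Since $\check z'x-\tau\|b\|^2/4\le CD$ pointwise, we get $\mathrm E_Pf\le e^{C(\kappa+D)}$. This gives (iii).

Because $D=T/n$, both (i) and (ii) follow if the right side of (13) is at most $e^{CD}$ for $f=e^{s'x}$ and all $\|s\|^2\le D$. In case (a) this holds because $m\lesssim D$ and $(s+\check z)'x-\tau\|b\|^2/2\le CD$.

In case (b), put $B=A-\tau I$ and $\tilde s=2(s+\check z-\tau\bar b)$, so that $\|\tilde s\|^2\lesssim D$. The expectation on the right of (13) is at most

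$$\big(\mathrm E_Qe^{-b'Bb}\big)^{1/2}\prod_i\big(\mathrm E_Qe^{\tilde s_ix_i-\tau x_i^2}\big)^{1/2}.$$

For every real $t$,

$$\log\mathrm E_Qe^{tx_i-\tau x_i^2}\le-\tau v_i+Cv^2+Ct^2 .$$

For $|t|>1$ this follows from $tx_i-\tau x_i^2\le t^2/(4\tau)$. For $|t|\le1$ it follows from $e^y\le1+y+Cy^2$, valid for $y\le1/(4\tau)$. Together with Lemma 2 and (9), this bounds the expectation by $e^{-m+CD}$. Q.E.D.

In case (c), bound (ii) is too weak to locate the posterior mean of $a$. The next lemma sharpens it.

**Lemma 5** *In case (c), under the lower bound in (2) and uniformly over regular samples,*

$$\|\mathrm E_Pa-a_0\|\le\sqrt T\,\delta\,\Big(o(1)+\frac C{n\sigma}\Big).$$

*Proof.* Let $f_i(\theta)=\tanh\theta-\mathrm E_\pi\tanh\theta_i$ and $p_i=\mathrm E_\pi\theta_i\tanh\theta_i$. Since $\theta_i$ has unit variance and a bounded fourth moment, $p_i\in[c,1]$.

For $d\ge0$, under any probability law proportional to $e^{s\theta_i-d\theta_i^2/2}\pi(d\theta_i)$,

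$$|\mathrm Ef_i(\theta_i)-p_is|\le C(s^2+d).\tag{14}$$

For small $s^2+d$, this follows by inserting $e^{s\theta-d\theta^2/2}=1+s\theta+O((s^2+d)\theta^2e^{|s\theta|})$ in the numerator and the denominator. Otherwise it follows from $|f_i|\le2$.

Under $Q$, (14) applies with $s=\sqrt v\,q_i$ and $d=0$. Under $P$, conditionally on the other coordinates, it applies with $s=\sqrt vH_i$ and $d=vd_i$. Here, by (6),

$$d_i=\|L_i\|^2+A_{ii},\qquad H_i=q_i+L_i'(a-a_0)-(Ab)_i+d_ib_i,$$

and $H_i$ does not depend on $b_i$. Lemma 4 and $(A^2)_{ii}\le\|A\|A_{ii}$ give $\mathrm E_PH_i^2\lesssim q_i^2+D(d_i+d_i^2)$.

Put $U=\sum_iL_if_i(\theta_i)/p_i$. Summing (14) with these weights and using (8),

$$\big\|\mathrm E_PU-\mathrm E_QU-\sqrt v\,L'(\mathrm E_PH-q)\big\|\lesssim nv\,(D+\|a_0\|^2).$$

For unit $w$, Hoeffding's inequality gives $\mathrm E_Qe^{tw'(U-\mathrm E_QU)}\le e^{Ct^2n}$. Using (11) with $t=\sqrt{D/n}$, we obtain $\|\mathrm E_PU-\mathrm E_QU\|\lesssim\sqrt{nD}$.

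Since $\|\mathrm E_Pb\|\lesssim\sqrt{T/n}$, (8) also gives

$$L'(\mathrm E_PH-q)=L'L(\mathrm E_Pa-a_0)+O(\sqrt T+n/\sqrt T).$$

Combining these bounds and dividing by $n\sqrt v$,

$$\|\mathrm E_Pa-a_0\|\lesssim\sqrt{D/\kappa}+\frac{\sqrt T}n+\frac1{\sqrt T}+\sqrt v\,D+\sqrt v\,\|a_0\|^2 .$$

The first three terms are $o(\sqrt T/\kappa)$. The fourth equals $\sqrt{T/n}\cdot D\sqrt{\kappa/T}=o(\sqrt{T/n})$. The last is at most $C(\sqrt T/\kappa)/(n\sigma)$. Q.E.D.

**Corollary 1** *Let $R(\beta)=\|\gamma'-\Lambda'\beta\|+\|\beta\|$. For every regular sample and every $w\in\mathbb R^n$,*

$$R(\hat\beta)\lesssim\delta,\qquad\|R\|_*\lesssim\sqrt\delta,\qquad\|w'\beta\|_*\lesssim\|w\|/\sqrt n .$$

*Proof.* The third bound is Lemma 4(i), and it implies $\|\hat\beta\|\lesssim n^{-1/2}$. Since $\|F'\xi\|\lesssim\sqrt{nT}$, the last two terms of (7) have $\|\cdot\|_*$ norm $O(T^{-1/2})$. The second bound now follows from Lemma 4(ii) and (iii).

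For the first bound we need $\|\mathrm E_Pa\|\lesssim\sqrt T\delta$. This follows from Lemma 4(ii) in cases (a) and (b), and from Lemma 5 in case (c).

For a Gaussian prior in case (c) without the lower bound in (2), use instead the normal equations $\hat b=v(z+L\,\mathrm E_Pa-A\hat b)$, where $\hat b=\mathrm E_Pb$. They give

$$\|\mathrm E_Pa\|\lesssim n^{-1/2}\big(\|\hat b\|/v+\|z\|+\|A\hat b\|\big)\lesssim\sqrt T/\kappa .\qquad\text{Q.E.D.}$$

### The forecast at the end of the sample

If $(F_T,\xi_T)$ were independent of the sample, Corollary 1 would finish the proof. We deal with the dependence one innovation at a time.

Let $F_{tj}$, $\xi_{tj}$ and $u_{tj}$ be the blocks of $G_{t-j}\varepsilon_j$, and define

$$\ell_{tj}(\beta)=F_{tj}'(\gamma'-\Lambda'\beta)-\xi_{tj}'\beta,\qquad e_t(\beta)=\sum_j\ell_{tj}(\beta)=\gamma F_t-X_t'\beta .$$

Let $P_j$ and $\hat\beta_j$ be the posterior and its mean for sample $j$, and let $1_j$ indicate that this sample is regular. All three are independent of $\varepsilon_j$. Corollary 1 and (4) therefore give

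$$\mathrm E\big[1_j\mathrm E_{P_j}\ell_{tj}^4\big]\lesssim\rho^{4|t-j|}\delta^2,\qquad\mathrm E\big[1_j\ell_{Tj}(\hat\beta_j)^2\big]\lesssim\rho^{2|T-j|}\delta^2 .$$

Put $\varrho=\sqrt\rho$ and $\langle t\rangle=1+|t-T|$. By Lemma 1, Markov's inequality and a union bound, there is an event of probability arbitrarily close to one on which all the samples are regular and, for all $t$ and $j$,

$$\begin{aligned}|u_{t+h}|+\|F_t\|+\|\xi_t\|/\sqrt n&\lesssim\langle t\rangle^{1/4},\\|u_{tj}|+\|F_{tj}\|+\|\xi_{tj}\|/\sqrt n&\lesssim\varrho^{|t-j|}\langle j\rangle^{1/4},\end{aligned}\tag{15}$$

$$\|\ell_{tj}\|_{L^4(P_j)}\lesssim\sqrt\delta\,\varrho^{|t-j|}\langle j\rangle,\qquad|\ell_{Tj}(\hat\beta_j)|\lesssim\delta\,\varrho^{|T-j|}.\tag{16}$$

We work on this event. Write $V_j$ for $\exp(C\langle j\rangle^{1/2})$, where $C$ may change from line to line.

**Lemma 6** *On this event, $|\ell_{Tj}(\hat\beta)-\ell_{Tj}(\hat\beta_j)|\le\delta\,\varrho^{|T-j|}V_j$ for all $j$.*

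*Proof.* The residual at time $t$ is $u_{t+h}+e_t$ in the actual sample and $u_{t+h}+e_t-u_{tj}-\ell_{tj}$ in sample $j$. Hence $dP/dP_j\propto e^{-W_j}$, where

$$W_j=\sum_{t\in\mathcal I}\Big[u_{tj}e_t+(u_{t+h}-u_{tj})\ell_{tj}+\ell_{tj}\big(e_t-\tfrac12\ell_{tj}\big)\Big].\tag{17}$$

Corollary 1 holds for all $w$ simultaneously, so it applies to vectors that depend on the data. By (15), under both $P$ and $P_j$,

$$\|e_t\|_*\le C\langle t\rangle^{1/4},\qquad\|\ell_{tj}\|_*\le C\varrho^{|t-j|}\langle j\rangle^{1/4}.\tag{18}$$

Let $\mathcal B_j$ be the set of $\beta$ at which $|e_t|$ and $|\ell_{tj}|$ are at most twice these bounds for all $t\in\mathcal I$. Under both measures its complement has probability at most $\omega=2Te^{-D}$, which vanishes faster than any power of $T$.

On $\mathcal B_j$ we have $|W_j|\lesssim\langle j\rangle^{1/2}$. The normalizing constant of $dP/dP_j$ equals $\mathrm E_{P_j}[e^{-W_j}1_{\mathcal B_j}]/P(\mathcal B_j)$. Therefore $V_j^{-1}\le dP/dP_j\le V_j$ on $\mathcal B_j$. By (16) and (18),

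$$\|\ell_{tj}\|_{L^4(P)}\le V_j\|\ell_{tj}\|_{L^4(P_j)}+\omega^{1/8}\|\ell_{tj}\|_{L^8(P)}\le\sqrt\delta\,\varrho^{|t-j|}V_j .$$

Summing over $j$ gives $\|e_t\|_{L^4(P)}\le\sqrt\delta\,V_t$. Inserting both bounds in (17), and bounding $e_t-\frac12\ell_{tj}$ by its supremum on $\mathcal B_j$, gives $\|W_j1_{\mathcal B_j}\|_{L^4(P)}\le\sqrt\delta\,V_j$.

For $s\in[0,1]$ let $P^s\propto e^{-sW_j}1_{\mathcal B_j}P_j$ and $\phi(s)=\mathrm E_{P^s}\ell_{Tj}$. The density of $P^s$ with respect to $P$ is at most $V_j$. We have $\phi'(s)=-\operatorname{Cov}_{P^s}(\ell_{Tj},W_j)$, and $\phi''(s)$ is the joint third central moment of $\ell_{Tj},W_j,W_j$. Hölder's inequality gives

$$|\phi'(s)|\le\delta\,\varrho^{|T-j|}V_j,\qquad|\phi''(s)|\le\delta^{3/2}\varrho^{|T-j|}V_j.\tag{19}$$

Finally, $P^1$ and $P^0$ are $P$ and $P_j$ conditioned on $\mathcal B_j$. By (18), $\phi(1)$ and $\phi(0)$ differ from $\ell_{Tj}(\hat\beta)$ and $\ell_{Tj}(\hat\beta_j)$, respectively, by at most $\sqrt\omega\,\varrho^{|T-j|}V_j$. Q.E.D.

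Lemma 6 and (16) show that, on an event of probability arbitrarily close to one,

$$|X_T'\hat\beta-\gamma F_T|\le\sum_j|\ell_{Tj}(\hat\beta)|\le\delta\sum_j\varrho^{|T-j|}V_j\lesssim\delta .$$

This proves Proposition 1. Q.E.D.

## 6 Appendix B: proofs of Propositions 2 and 3

For Proposition 2 we may assume $\alpha\le5/6$. We are then in case (c), with $n\sigma\to\infty$. For a symmetric matrix $\Delta$, write $|\Delta|=(\Delta^2)^{1/2}$.

**Lemma 7** *Under the assumptions of Proposition 2, uniformly over regular samples,*

$$\|\hat\beta-\hat\beta^{ridge}\|+\|\Lambda'(\hat\beta-\hat\beta^{ridge})\|=o(\delta),\qquad\operatorname{tr}\big|\operatorname{Cov}_P(\beta)-\sigma^2I\big|=o(n\sigma^2).$$

*Proof.* Applying (11) to $f=e^{cw'x/\sqrt v}$ for unit $w$ gives

$$\|\mathrm E_Px\|\lesssim\sqrt v\,D=o(\sqrt{T/n}).$$

Since $\psi_i'(s)=s+O(s^2)$, we can write $\bar b=vq+\eta$ with

$$\|\eta\|\lesssim v^{3/2}\Big(\sum_iq_i^4\Big)^{1/2}\lesssim\frac{\sqrt{T/n}}{n\sigma}.$$

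By Lemma 3, $(I+vL'L)a_0=g-vL'z-L'\eta$, and $\eta=0$ for the Gaussian prior. Thus $a_0$ and $\bar b$ differ from their Gaussian counterparts by $o(\sqrt T/\kappa)$ and $o(\sqrt{T/n})$, respectively. It follows that $\|\hat\beta-\hat\beta^{ridge}\|=o(n^{-1/2})$. Lemma 5 and (7), applied to both priors, complete the proof of the first statement.

For the second, we must show that $\operatorname{tr}[B(\operatorname{Cov}_P(b)-vI)]=o(\kappa)$ uniformly over symmetric $B$ with $\|B\|\le1$. We have

$$\|\mathrm E_Px\|^2\lesssim vD^2=o(\kappa),\qquad\sum_i|v_i-v|\lesssim v^{3/2}\sum_i|q_i|\lesssim\frac\kappa{n\sigma}=o(\kappa).$$

It thus suffices to prove that $\mathrm E_PY\to0$, where $Y=(x'Bx-\mathrm E_Qx'Bx)/\kappa$.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For independent centered $\vartheta_i$ with sub-Gaussian norms at most $\mu$,

$$\Pr\big(|\vartheta'B\vartheta-\mathrm E\vartheta'B\vartheta|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\mu^4\|B\|_F^2},\frac t{\mu^2\|B\|}\Big\}\Big).$$

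Truncate the variables $x_i/\sqrt v$ at $n^{1/3}$. This alters them with $Q$-probability at most $Cne^{-s_0n^{1/3}}$, and changes their means and variances by $O(e^{-cn^{1/3}})$. The truncated variables have $\mu\lesssim n^{1/6}$. Hence, for each $\epsilon>0$,

$$Q(|Y|>\epsilon)\le Ce^{-c_\epsilon n^{1/3}}.$$

As $D=o(n^{1/3})$, (11) gives $P(|Y|>\epsilon)\to0$. Moreover $Y$ is bounded in $L^2(P)$, because $\|x\|_*\lesssim\sqrt\kappa$. Therefore $\mathrm E_PY\to0$. Q.E.D.

*Proof of Proposition 2.* We work on the event of Lemma 6 for both priors. That lemma and (16) bound $|\ell_{Tj}(\hat\beta)|/\delta$ by a summable sequence. It is therefore enough to show that $\ell_{Tj}(\hat\beta)-\ell_{Tj}(\hat\beta^{ridge})=o_p(\delta)$ for each fixed value of $T-j$.

By Lemma 7 and the independence of $\varepsilon_j$ from sample $j$, we have $\ell_{Tj}(\hat\beta_j)-\ell_{Tj}(\hat\beta_j^{ridge})=o_p(\delta)$. Define

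$$w_j=\sum_{t\in\mathcal I}\big[u_{tj}\xi_t+(u_{t+h}-u_{tj})\xi_{tj}\big].$$

This vector does not depend on the prior, and $\|w_j\|\lesssim\sqrt n$ by (15). It remains to prove that, for either prior,

$$\ell_{Tj}(\hat\beta)-\ell_{Tj}(\hat\beta_j)=-\sigma^2\xi_{Tj}'w_j+o_p(\delta).\tag{20}$$

By (19), the left side equals $-\operatorname{Cov}_{P^0}(\ell_{Tj},W_j)+O(\delta^{3/2})$. The bounds in the proof of Lemma 6 show that $\ell_{Tj}$ and the first two sums in (17) are $O(\sqrt\delta)$ in $L^2(P^0)$, while the third sum is $O(\delta)$.

Up to terms linear in $\gamma'-\Lambda'\beta$ with bounded coefficients, $\ell_{Tj}$ equals $-\xi_{Tj}'\beta$ and the first two sums equal $-w_j'\beta$. By (7) and Lemma 4, those terms have standard deviation $O(\sqrt{D/T})=o(\sqrt\delta)$. Removing the conditioning on $\mathcal B_j$ changes the covariances by $O(\sqrt\omega)$. With $\Sigma_j=\operatorname{Cov}_{P_j}(\beta)$, we conclude that

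$$\operatorname{Cov}_{P^0}(\ell_{Tj},W_j)=\xi_{Tj}'\Sigma_jw_j+o(\delta),\qquad w_j'\Sigma_jw_j=O(\delta).$$

Let $\Delta=\Sigma_j-\sigma^2I$. Since $|\Delta|\preceq\Sigma_j+\sigma^2I$,

$$|\xi_{Tj}'\Delta w_j|^2\le\big(\xi_{Tj}'|\Delta|\xi_{Tj}\big)\big(w_j'\Sigma_jw_j+\sigma^2\|w_j\|^2\big).$$

The second factor is $O(\delta)$, because $n\sigma^2=\kappa/T\lesssim\delta$. The first is $o_p(\delta)$ by Lemma 7, because $\xi_{Tj}$ is independent of $\Delta$ and has a covariance matrix of bounded norm. This proves (20). Q.E.D.

*Proof of Proposition 3.* Take $n=T$, $r=h=\gamma=1$ and unit loadings, and let all the $F_t$, $\xi_{it}$ and $u_t$ be independent standard normal variables. Then replace the single vector $\xi_T$ by $\xi'u/\|u\|$, where $\xi$ and $u$ refer to the estimation sample.

The new vector is standard normal, independent of the processes $F_t$ and $u_t$, and uncorrelated with every other $\xi_t$. All first and second moments are thus unchanged, as is the estimation sample. Hence covariance stationarity, CR1, CR2 and A1 hold.

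Lemma 1 and Corollary 1 involve only the estimation sample, so $R(\hat\beta^{ridge})=O_p(\delta)$. Consequently $y-X\hat\beta^{ridge}=u+d$ with $\|d\|=O_p(\sqrt T\delta)=o_p(\sqrt T)$. The normal equations $\hat\beta^{ridge}=\sigma^2X'(u+d)$ give

$$\frac{\xi_T'\hat\beta^{ridge}}{\sigma^2}=\|u\|\,\|\xi_T\|^2+\xi_T'\xi'd+(\xi_T'\Lambda)\,F'(u+d)=n\sqrt T\,(1+o_p(1)).$$

The rest of the forecast error is $(\Lambda'\hat\beta^{ridge}-1)F_T=O_p(\delta)$. Since $\kappa\gg T^{1/4}$, this is $o_p(\kappa/\sqrt T)=o_p(n\sqrt T\sigma^2)$. Q.E.D.
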